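# THE EXACT VAPNIK–CHERVONENKIS THRESHOLD FOR PREDICTION OF STRONGLY MIXING TIME SERIES WITH JOINT DENSITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $(X_t,Y_t)$, $t=0,\pm1,\ldots$, be an $\alpha$-mixing stationary series. Suppose that any $k$ well separated $X_t$'s have a joint density, subject to a moment bound, with respect to the product of their marginal distributions. These two conditions are shown to support the Vapnik–Chervonenkis theory up to dimension $k$ and no further. Over every class of dimension at most $k$, sample averages converge uniformly at a distribution-free rate. Under geometric mixing the rate is $n^{-1/2}$, the uniform central limit theorem holds, and a conditional mean or median in the class can be predicted with mean square error $O(n^{-1}\log^3n)$. Neither bracketing nor $\beta$-mixing is required. In dimension $k+1$, convergence can be arbitrarily slow and the minimax prediction error can be essentially that of guessing. This is so even when the mixing coefficients decrease arbitrarily fast and the densities are arbitrarily close to one.

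**Keywords.** Strong mixing, Vapnik–Chervonenkis inequality, joint densities, time series prediction, conditional medians, uniform central limit theorem.

## 1. INTRODUCTION

Consider a strictly stationary series $(X_t,Y_t)$ in which $Y_t$ is a response and $X_t$ is the information available for predicting it. In autoregression, for example, $X_t$ consists of the last $d$ values of a univariate series and $Y_t$ is its next value. Having observed $(X_1,Y_1),\ldots,(X_n,Y_n)$ and $X_{n+1}$, one wishes to predict $Y_{n+1}$. Among functions of $X_{n+1}$, the conditional mean is best for squared error and the conditional median is best for absolute error.

Truong and Stone (1987) estimated these functions by local averages and local medians, and obtained the rates known for random samples. They controlled dependence by two assumptions: the series is $\alpha$-mixing, and pairs $(X_s,X_t)$ have bounded densities. Assumptions of these two kinds have become customary in nonparametric time series analysis.

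### Local Rules vs General Classes of Rules

Many predictors are instead obtained by minimizing an average loss over a class of rules. For random samples their analysis rests on the inequality of Vapnik and Chervonenkis (1971), which requires only that the class have finite combinatorial dimension. In their Appendix, Truong and Stone list this inequality first among the tools available under independence. For their time series they replace it by a moment calculation on a fixed grid of cubes. This raises the question of whether the inequality itself holds under assumptions like theirs.

The answer depends on the dimension. Under $\alpha$-mixing, a condition on the densities of $k$ observations gives the Vapnik–Chervonenkis theory for every class of dimension at most $k$. For some classes of dimension $k+1$ it gives no rate at all, whatever predictor is used. In particular, the threshold for the bivariate condition of Truong and Stone is two.

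Earlier work is reviewed in Section 2. The results are stated in Section 3, discussed in Section 4 and proved in Section 5.

## 2. DEVELOPMENTS IN UNIFORM CONVERGENCE FOR TIME SERIES

Kernel estimators under $\alpha$-mixing and conditions on joint densities were studied by Robinson (1983) and Truong and Stone (1987, 1992). The theory for general classes has mostly used the stronger condition of $\beta$-mixing, which allows blocks of observations to be replaced by independent blocks. In this way Yu (1994) obtained rates for Vapnik–Chervonenkis classes, Arcones and Yu (1994) obtained the uniform central limit theorem, and Meir (2000) treated prediction. Deb and Mukherjee (2024) give recent bracketing bounds under $\beta$-mixing.

That replacement is not available under $\alpha$-mixing. Results there use approximation in the supremum norm (Steinwart and Christmann, 2009) or bracketing (Andrews and Pollard, 1994). The closest recent result is the uniform central limit theorem of Dedecker, Kroll, Merlevède and Wendler (2026), which assumes geometric $\alpha$-mixing and a bracketing entropy condition.

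Finite dimension, however, gives no quantitative control of brackets. Van Handel (2013, Proposition 1.7) showed that the bracketing numbers of a class of dimension two can grow arbitrarily fast. Adams and Nobel (2010) proved uniform convergence over classes of finite dimension for every stationary ergodic series, but without a rate.

The present method uses neither independent blocks nor brackets. Each member of the class is approximated by a member of a fixed finite subclass. Any $k$ observations at which the approximation fails yield a short list of candidates for the part of the class responsible. If the approximation failed at many times, the past and the future would produce lists with a common entry. Strong mixing makes that improbable.

Several ingredients are borrowed. The use of shattered tuples to assign labels to further points is related to Hanneke's (2012) work on active learning. Sums of covariances are bounded with random signs, as in Rio (2017, Chapter 1). In Theorem 5, part of the unknown parameter is written into the observations; a related device appears in Daniely and Shalev-Shwartz (2014).

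## 3. UNIFORM CONVERGENCE AND PREDICTION

Let $X_t$ take values in a measurable space $\mathcal X$ and have distribution $P$, and let $0\le Y_t\le1$. Let $\mathcal F$ be a class of measurable functions from $\mathcal X$ to $[0,1]$. To avoid questions of measurability, all classes are countable and have a fixed enumeration.

A class of sets *shatters* $(x_1,\ldots,x_s)$ if all $2^s$ patterns of membership occur. Its *dimension* is the largest such $s$. The dimension of $\mathcal F$ is that of the sets $\{(x,v):0\le v<f(x)\}$, $f\in\mathcal F$. For indicator functions this is the usual Vapnik–Chervonenkis dimension. Set

$$Pf=\int f\,dP,\qquad P_nf=n^{-1}\sum_{t=1}^nf(X_t),\qquad \Delta_n=\sup_{f\in\mathcal F}|P_nf-Pf|.$$

Let $\alpha(\ell)$ be the supremum of $|\Pr(A\cap B)-\Pr(A)\Pr(B)|$ over events $A$ determined by the series up to time $0$ and events $B$ determined by the series from time $\ell$ on.

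ASSUMPTION 1. *(i) $\alpha(\ell)\to0$ as $\ell\to\infty$.*

*(ii) For some $\rho\in(0,1)$, $\alpha(\ell)\le\rho^\ell$ for all $\ell\ge1$.*

The second assumption involves a positive integer $k$, its *order*.

ASSUMPTION 2. *There is an integer $\ell_0\ge1$ such that, whenever $\mathbf t=(t_1,\ldots,t_k)$ satisfies $t_{i+1}-t_i\ge\ell_0$, the vector $(X_{t_1},\ldots,X_{t_k})$ has a density $h_{\mathbf t}$ with respect to $P^k$, and*

$$\int_{\{h_{\mathbf t}>H\}}h_{\mathbf t}\,dP^k\le\psi(H)\qquad\text{for }H\ge1.$$

*Here (i) $\psi(H)\to0$ as $H\to\infty$, or (ii) $\psi(H)=MH^{-\gamma}$ for some $M\ge1$ and $\gamma>0$.*

Condition (i) is uniform integrability. Condition (ii) holds if $\int h_{\mathbf t}^{1+\gamma}dP^k\le M$, and in particular if the densities are uniformly bounded. The gap $\ell_0$ accommodates autoregression, where nearby $X_t$'s share coordinates. Assumptions 2 and 3 of Truong and Stone (1987), imposed on the whole range of $X_t$ and at every lag, give (ii) with $k=2$.

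THEOREM 1. *Suppose that Assumptions 1(i) and 2(i) hold and that $\mathcal F$ has dimension at most $k$. Then $E\Delta_n\le r_n$, where $r_n\to0$ and the sequence $r_n$ depends only on $k$, $\ell_0$, $\psi(\cdot)$ and $\alpha(\cdot)$.*

An explicit bound is given in Section 5. For the next two results, let $n\ge\max(k,6)$ and set

$$\lambda_n=k\log n+\log M+\ell_0,\qquad \epsilon_n=k\lambda_n\,n^{-1}\log^2n .$$

Thus $\epsilon_n=O(n^{-1}\log^3n)$ when $k$, $M$ and $\ell_0$ are fixed.

THEOREM 2. *Suppose that Assumptions 1(ii) and 2(ii) hold and that $\mathcal F$ has dimension at most $k$. Then*

$$E\Delta_n\le K\big\{(k/n)^{1/2}+\epsilon_n\log n\big\},$$

*where $K$ depends only on $\rho$ and $\gamma$. Moreover, $n^{1/2}(P_n-P)$ converges weakly in $\ell^\infty(\mathcal F)$ to a tight centered Gaussian process.*

The leading term is the one known for random samples. The constant $M$ enters only the remainder, and only through its logarithm.

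To define the predictor, let $L(y,u)$ be either $(y-u)^2$ or $|y-u|$, and set $\nu=\lfloor n/2\rfloor$. For $0\le s\le n-\nu$, let $\hat\theta^{(s)}$ be the first member of $\mathcal F$ whose average loss over the times $s+1,\ldots,s+\nu$ is within $1/n$ of the infimum. Let $\hat\theta_n$ be the average of these $n-\nu+1$ functions. Its construction uses neither $P$ nor the constants in the assumptions.

A faster rate is available when the class contains the best rule.

ASSUMPTION 3. *There is a $\theta\in\mathcal F$ for which one of the following holds.*

*(i) $L$ is squared error and $\theta(X_0)=E(Y_0|X_0)$.*

*(ii) $L$ is absolute error, $\theta(x)$ is the conditional median of $Y_0$ given $X_0=x$, and the conditional distribution has a density that is at least $\kappa$ on $(\theta(x)-\kappa,\theta(x)+\kappa)$, where $0<\kappa<1$.*

THEOREM 3. *Under the conditions of Theorem 2,*

$$EL\big(Y_{n+1},\hat\theta_n(X_{n+1})\big)-\inf_{f\in\mathcal F}EL\big(Y_0,f(X_0)\big)\le K\big\{(k/n)^{1/2}+\epsilon_n\log n\big\}.$$

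*If Assumption 3 also holds, then*

$$E\big[\hat\theta_n(X_{n+1})-\theta(X_{n+1})\big]^2+E\int(\hat\theta_n-\theta)^2dP\le K\epsilon_n .$$

*Here $K$ depends only on $\rho$ and $\gamma$ and, under Assumption 3(ii), on $\kappa$.*

The remaining theorems show that the dimension cannot be increased by one. Fix $k\ge1$, $\eta\in(0,\frac12)$ and any positive numbers $a_1,a_2,\ldots$. Consider the condition

$$\alpha(\ell)\le a_\ell\ \text{ for all }\ell\ge1,\qquad 1-\eta\le h_{\mathbf t}\le1+\eta\ \text{ for all }t_1<\cdots<t_k. \tag{3.1}$$

For rapidly decreasing $a_\ell$, this is much stronger than Assumptions 1 and 2.

THEOREM 4. *Let $r_n\to0$. There are a stationary series $X_t$, uniformly distributed on $[0,1)$ and satisfying (3.1), and a class of finite unions of intervals of dimension at most $k+1$, such that almost surely $\Delta_n\ge r_n$ for all sufficiently large $n$.*

No other method of prediction avoids this difficulty.

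THEOREM 5. *(i) There is a class $\mathcal F$ of indicator functions on a countable set, of dimension at most $k+1$, with the following property. For every $n$ and every predictor $\hat Y$ based on $(X_1,Y_1),\ldots,(X_n,Y_n)$ and $X_{n+1}$, there are a $\theta\in\mathcal F$ and a stationary series satisfying (3.1), with $Y_t=\theta(X_t)$, such that*

$$E|\hat Y-Y_{n+1}|\ge\tfrac12-\eta .$$

*(ii) For a class of dimension at most $3k+3$, the same statement holds for every estimator $\tilde\theta_n$ based on $(X_1,Y_1),\ldots,(X_n,Y_n)$, with $E\int|\tilde\theta_n-\theta|\,dP$ on the left side.*

Both theorems rest on a construction given in the Appendix.

## 4. DISCUSSION

Take $a_\ell=2^{-\ell}$ in Theorem 4. For the resulting series, every class of dimension $k$ obeys the uniform central limit theorem, while one class of dimension $k+1$ converges as slowly as desired. Replacement by independent blocks treats all finite dimensions alike, so it cannot account for Theorem 2.

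The bounds hold for each $n$ and therefore apply to classes that grow with $n$. Suppose that Assumption 2(ii) holds for every order $k$, with $M=M_0^k$ and with $\gamma$ and $\ell_0$ fixed. Then $\epsilon_n=O(k^2n^{-1}\log^3n)$. Theorem 2 gives the random sample rate $(k/n)^{1/2}$ for all dimensions $k\le n^{1/3}(\log n)^{-8/3}$.

Three questions are left open. The first is whether the factor $k^2$ in $\epsilon_n$ can be reduced to $k$. The second is to find the slowest mixing rate under which the rate $n^{-1/2}$ persists. The third concerns integrated error: the thresholds for uniform convergence and for prediction of $Y_{n+1}$ are exact, but Theorems 3 and 5(ii) leave the dimensions $k+1,\ldots,3k+2$ undecided for estimation in $L^1(P)$.

## 5. PROOF OF THEOREMS

The letter $K$ denotes constants with the dependence allowed in Theorems 2 and 3. The following known results will be used.

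**(F1)** A class of sets of dimension at most $k$ has at most $(s+1)^k$ patterns on $s$ points (Sauer, 1972). A family of subsets of a finite set shatters at least as many sets as it has members (Pajor, 1985).

**(F2)** Suppose that a class $\mathcal D$ has at most $S$ patterns on any $2m$ points and that $m\delta\ge8$. The probability that a random sample of size $m$ from $P$ misses some $D\in\mathcal D$ with $P(D)>\delta$ is at most $2S\,2^{-m\delta/2}$ (Blumer et al., 1989).

**(F3)** If $\mathcal F$ has dimension at most $k$ and $0<\delta\le1$, then $\mathcal F$ contains a $\delta$-net in $L^1(P)$ with at most $e(k+1)(2e/\delta)^k$ members (Haussler, 1995).

**(F4)** Variables bounded by one in absolute value, and determined respectively by the times $t\le0$ and $t\ge\ell$, have covariance at most $4\alpha(\ell)$ in absolute value (Hall and Heyde, 1980, Theorem A.5). The mixing coefficient of a countable collection of independent series is at most the sum of their coefficients (Bradley, 2005, Section 5).

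**(F5)** Suppose that Assumption 1(ii) holds and $|g|\le1$. Write $g_t=g(X_t,Y_t)$ and $v^2=\sum_{t\in\mathbf Z}|\mathrm{Cov}(g_0,g_t)|$. Then, for $n\ge2$ and $x>0$,

$$\Pr\Big(\Big|\sum_{t=1}^n(g_t-Eg_t)\Big|\ge x\Big)\le K\exp\Big(-\frac{x^2}{K(nv^2+1+x\log^2n)}\Big)$$

(Merlevède, Peligrad and Rio, 2009, Theorem 2).

In Lemmas 1 and 2, $\mathcal C$ is a class of sets of dimension at most $k$. Two sets *agree* at a point if both or neither contain it. The points $\xi_1,\xi_2,\ldots$ are independent with distribution $P$, and $T$ is an independent $k$-tuple with distribution $P^k$. These auxiliary variables are unrelated to the time series.

**Lemma 1.** *Let $F$ be a measurable set. Let $p_j$ be the probability that some $C\in\mathcal C$ agrees with $F$ at $\xi_1,\ldots,\xi_{j-1}$ and disagrees with $F$ at $\xi_j$ and at every entry of $T$. Then $\sum_{j>m}p_j\le k+2$ for $m\ge2k^3$.*

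**Proof.** Let $e_j$ be the probability that some $C$ agrees with $F$ at $\xi_1,\ldots,\xi_j$ and disagrees with it at every entry of $T$.

Fix $j>m$ and take $s=j+k$ independent points from $P$. For each $C$, form the set of indices of the points lying in $C\triangle F$. The resulting family $\mathcal H$ shatters no set of size $k+1$. Let $\mathcal H_i$ consist of its members of size $i$. By symmetry,

$$E\#\mathcal H_{k+1}=\binom{s}{k+1}p_j .$$

Let $\partial$ consist of the $k$-sets $I\notin\mathcal H$ such that $I\cup\{y\}\in\mathcal H$ for some $y$. A $k$-set shattered by $\mathcal H_k\cup\mathcal H_{k+1}$ is contained in a member of that family, so it belongs to $\mathcal H_k\cup\partial$. Apply the second part of (F1) to $\mathcal H_k\cup\mathcal H_{k+1}$ and cancel $\#\mathcal H_k$. This gives

$$\#\mathcal H_{k+1}\le\#\partial+\sum_{i<k}\binom si\le\#\partial+k\binom s{k-1}.$$

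Fix a $k$-set $I$ and an index $y\notin I$. The event that $I$ or $I\cup\{y\}$ belongs to $\mathcal H$ has probability $e_{j-1}$, and the event $I\in\mathcal H$ has probability $e_j$. Hence $E\#\partial\le j\binom sk(e_{j-1}-e_j)$. Since $j\binom sk=(k+1)\binom s{k+1}$,

$$p_j\le(k+1)(e_{j-1}-e_j)+\frac{k^2(k+1)}{j(j+1)} .$$

Summing over $j>m$ proves the lemma.

The next lemma takes the place of bracketing.

**Lemma 2.** *There is an absolute constant $c_0$ with the following property. For every integer $W\ge(c_0k)^{3k}$ there are a map $\pi$ of $\mathcal C$ into a subclass with at most $W^{6k}$ members, a set $E_0\subset\mathcal X$, and countably many sets $B_Q\subset\mathcal X^k$ such that:*

*(a) $P(E_0)\le1/W$, and $P(C\triangle\pi C)\le1/W$ for all $C$;*

*(b) the numbers $b_Q=P^k(B_Q)$ satisfy $\sum_Qb_Q\le W^2$ and $\sum_Qb_Q^2\le6/W$;*

*(c) for each $C$, the set $\big((C\triangle\pi C)\setminus E_0\big)^k$ is empty or is contained in some $B_Q$.*

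**Proof.** Set $m=W^5$ and $\delta=W^{-4}$. The numerical inequalities below hold when $c_0$ is large enough.

*Construction.* For $\mathbf x\in\mathcal X^k$, let $F_{\mathbf x}$ be the set of points $y$ such that $\{C\in\mathcal C:y\in C\}$ shatters $\mathbf x$. It has the following property:

$$\text{if a subclass shatters }\mathbf x\text{ and its members all agree at }y,\text{ then they agree with }F_{\mathbf x}\text{ at }y. \tag{5.1}$$

This is immediate if all the members contain $y$. If none does, then $y\in F_{\mathbf x}$ would imply that $\mathcal C$ shatters the $k+1$ points $(\mathbf x,y)$.

Let $T_1,\ldots,T_W$ be further independent tuples with distribution $P^k$, and write $F_i=F_{T_i}$. For $C\in\mathcal C$, let $\tau(C)$ be the least $j\ge m$ such that no $F_i$ agrees with $C$ at all of $\xi_1,\ldots,\xi_j$. Set $\tau(C)=\infty$ if there is no such $j$.

When $\tau(C)<\infty$, the *cell* of $C$ consists of the members of $\mathcal C$ that agree with $C$ at $\xi_1,\ldots,\xi_{\tau(C)}$. The function $\tau$ is constant on each cell, and distinct cells are disjoint.

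Let $\pi C$ be the first member of $\mathcal C$ that agrees with $C$ at $\xi_1,\ldots,\xi_m$. By (F1), $\pi$ takes at most $(m+1)^k\le W^{6k}$ values. Give each cell $Q$ a center $G_Q$ as follows. If $\tau=m$ on $Q$, let $G_Q$ be the common value of $\pi$ on $Q$. If $\tau>m$, let $G_Q$ be the first $F_i$ that agrees with the members of $Q$ at $\xi_1,\ldots,\xi_{\tau-1}$. This $F_i$ necessarily disagrees with them at $\xi_\tau$. Set

$$B_Q=\bigcup_{C\in Q}(C\triangle G_Q)^k,\qquad s_Q=P^k\{\mathbf x:Q\text{ shatters }\mathbf x\}.$$

*Step 1: approximation.* Let $\Omega$ be the event that any two members of $\mathcal C\cup\{F_1,\ldots,F_W\}$ that agree at $\xi_1,\ldots,\xi_m$ have a symmetric difference of measure at most $\delta$. Applying (F1) and (F2) conditionally on the $T_i$,

$$\Pr(\Omega^c)\le8(2m+1)^{2k}2^{-W/2}\le\tfrac14 .$$

On $\Omega$, every cell satisfies

$$b_Q\le s_Q+k2^k\delta\le s_Q+W^{-3}. \tag{5.2}$$

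To see this, let $I$ be a proper subset of $\{1,\ldots,k\}$. Let $D_I$ be the first set $C\triangle G_Q$, $C\in Q$, that contains $x_i$ for all $i\in I$, and let $D_I$ be empty if there is none. This set depends only on $(x_i)_{i\in I}$ and has measure at most $\delta$. Hence the $\mathbf x$ for which $x_i\in D_I$ for some $I$ and some $i\notin I$ form a set of measure at most $k2^k\delta$. For any other $\mathbf x\in B_Q$, the sets $D_I$ supply all the proper patterns and the definition of $B_Q$ supplies the full pattern. So $Q$ shatters $\mathbf x$, which proves (5.2).

*Step 2: the numbers $s_Q$.* By (5.1), the members of a cell that shatters $\mathbf x$ agree with $F_{\mathbf x}$ at $\xi_1,\ldots,\xi_\tau$. Thus at most one cell shatters $\mathbf x$, and $\sum_Qs_Q\le1$.

Let $T'$ be another independent tuple with distribution $P^k$. Then $E\sum_Qs_Q^2$ is the probability that one cell shatters both $T$ and $T'$. On that event, $F_{T'}$ agrees with $F_T$ along a strictly longer initial segment of $\xi_1,\xi_2,\ldots$ than any of $F_1,\ldots,F_W$ does. Given $T$ and the $\xi_j$, the tuples $T',T_1,\ldots,T_W$ are exchangeable. Therefore

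$$E\sum_Qs_Q^2\le1/(W+1). \tag{5.3}$$

*Step 3: the sum of the $b_Q$.* A cell with $\tau>m$ is determined by its center $F_i$ and its value of $\tau$. By Lemma 1, applied to each $F_i$ conditionally on $T_i$, these cells contribute at most $(k+2)W$ to $E\sum_Qb_Q$.

For the cells with $\tau=m$, take a second sample $\xi_1',\ldots,\xi_m'$. Let $R$ be the largest number of disagreements on the second sample between two members of $\mathcal C$ that agree at $\xi_1,\ldots,\xi_m$. Interchange $\xi_j$ and $\xi_j'$ at random, independently for each $j$, and sum over pairs of patterns on the $2m$ points. This gives

$$\Pr(R\ge r)\le(2m+1)^{2k}2^{-r}.$$

Hence $(ER^k)^{1/k}\le ck\log W$ for an absolute constant $c$.

Now count the pairs consisting of a cell $Q$ with $\tau=m$ and an ordered $k$-tuple of distinct indices whose points $\xi'$ form an element of $B_Q$. Each pair is determined by the pattern of some $C$ on the $2m$ points and by $k$ indices at which $C$ disagrees with $\pi C$. So there are at most $(2m+1)^kR^k$ pairs. Taking expectations,

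$$E\sum_{Q:\,\tau=m}b_Q\le\frac{(2m+1)^kER^k}{m(m-1)\cdots(m-k+1)}\le(6ck\log W)^k\le W .$$

Consequently,

$$E\sum_Qb_Q\le(k+3)W. \tag{5.4}$$

*Step 4: choice of a realization.* Almost surely, every set $C\triangle F_i$ of positive measure contains some $\xi_j$. By (5.3), (5.4) and Markov's inequality, there is a realization in $\Omega$ with this property for which

$$\sum_Qs_Q^2\le4/W,\qquad\sum_Qb_Q\le4(k+3)W\le W^2 .$$

Fix it. Two applications of (5.2) give $b_Q^2\le s_Q^2+W^{-3}(s_Q+b_Q)$. Summing over $Q$ proves (b).

Let $E_0$ be the union of all null sets of the form $C\triangle F_i$ and of all sets $F_i\triangle\pi C$ for which $F_i$ agrees with $C$ at $\xi_1,\ldots,\xi_m$. There is at most one set of the second kind for each $i$. Thus $P(E_0)\le W\delta$, and (a) follows.

It remains to check (c). If $\tau(C)<\infty$ and $Q$ is the cell of $C$, then $G_Q\triangle\pi C\subset E_0$, so $(C\triangle\pi C)\setminus E_0\subset C\triangle G_Q$. If $\tau(C)=\infty$, then some $F_i$ agrees with $C$ at every $\xi_j$. In that case $C\triangle F_i$ is null and $C\triangle\pi C\subset E_0$. This completes the proof.

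The time series enters in the following lemma.

**Lemma 3.** *Suppose that Assumption 2 holds and that $\mathcal F$ has dimension at most $k$. Let $W$ be as in Lemma 2. There is a map $\pi$ of $\mathcal F$ into a subclass $\mathcal F^*$ with at most $W^{6k}$ members such that $P|f-\pi f|\le1/W$ for all $f$ and, for all $H\ge1$, $\ell\ge\ell_0$ and $n\ge1$,*

$$E\sup_fP_n|f-\pi f|\le\frac{8k\ell}n+\frac1W+2p^{1/(2k)},\qquad p=2\psi(H)+\frac{8H^2}W+4W^6\alpha(\ell).$$

**Proof.** First let $\mathcal F$ consist of the indicators of a class $\mathcal C$, and apply Lemma 2. Take $2k$ increasing times with gaps at least $\ell$. Let $V$ and $V'$ be the vectors of observations at the first $k$ and the last $k$ of these times. We claim that

$$\Pr(V\in B_Q\text{ and }V'\in B_Q\text{ for some }Q)\le p. \tag{5.5}$$

Call $V$ *ordinary* if its density, evaluated at $V$, is at most $H$ and $V$ lies in at most $W^3$ of the sets $B_Q$. Since $\sum_Qb_Q\le W^2$, the probability that $V$ is not ordinary is at most $\psi(H)+H/W$. For ordinary $V$, list the indices $Q$ with $V\in B_Q$ in a fixed order as $Q_1,Q_2,\ldots$. Leave $Q_i$ undefined if $V$ is not ordinary or the list has fewer than $i$ entries. Define $Q_j'$ from $V'$ in the same way.

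Attach independent random signs $\sigma_Q$ to the indices, and give an undefined index the sign $0$. For fixed signs, (F4) gives $\mathrm{Cov}(\sigma_{Q_i},\sigma_{Q_j'})\le4\alpha(\ell)$. Averaging over the signs,

$$\sum_Q\Pr(Q_i=Q,\ Q_j'=Q)\le\sum_Q\Pr(Q_i=Q)\Pr(Q_j'=Q)+4\alpha(\ell).$$

Sum this over $i,j\le W^3$, using $\sum_i\Pr(Q_i=Q)\le Hb_Q$ and the same bound for $Q_j'$. The probability that $V$ and $V'$ are both ordinary and lie in a common $B_Q$ is then at most $H^2\sum_Qb_Q^2+4W^6\alpha(\ell)$. Now (5.5) follows from Lemma 2(b).

Let $D$ be the maximum over $C$ of the number of times $t\in\{1,\ldots,n\}$ with $X_t\in(C\triangle\pi C)\setminus E_0$. Suppose that $D\ge8k\ell$. From the times belonging to a maximizing $C$, one can form at least $(D/2)^{2k}$ ordered $2k$-tuples with entries at least $\ell$ apart, because each entry excludes fewer than $2\ell$ times. By Lemma 2(c), the event in (5.5) occurs for each such tuple after sorting. Therefore

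$$E\big[(D/2)^{2k};\,D\ge8k\ell\big]\le n^{2k}p,$$

and so $ED\le8k\ell+2np^{1/(2k)}$. The expected number of observations in $E_0$ is at most $n/W$. This proves the lemma for indicators.

For a general $\mathcal F$, let $\zeta_t$ be independent uniform variables on $[0,1)$, independent of the series. By (F4), the series $(X_t,\zeta_t)$ has mixing coefficients at most $\alpha(\ell)$. It has the same densities $h_{\mathbf t}$. Apply the result just proved to the sets $C_f=\{(x,v):0\le v<f(x)\}$. Given the original series, the probability that $(X_t,\zeta_t)\in C_f\triangle C_{\pi f}$ is $|f-\pi f|(X_t)$. The lemma follows because a supremum of conditional expectations is at most the conditional expectation of the supremum.

**Proof of Theorem 1.** By (F4), $\mathrm{Var}(P_nf)\le n^{-1}\big(1+8\sum_{j=1}^n\alpha(j)\big)$. Bound the squared maximum over $\mathcal F^*$ by a sum of squares and use Lemma 3. This gives

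$$E\Delta_n\le W^{3k}\Big\{\frac{1+8\sum_{j=1}^n\alpha(j)}n\Big\}^{1/2}+\frac{8k\ell}n+\frac2W+2p^{1/(2k)} .$$

Let $r_n$ be the infimum of the right side over $H$, $W$ and $\ell$. Choosing $H$, $W$, $\ell$ and $n$ large, in that order, shows that $r_n\to0$.

**Proof of Theorem 2.** In Lemma 3 take

$$H=(Mn^{2k})^{1/\gamma},\qquad W=\lceil(c_0k)^{3k}H^2n^{2k}\rceil,$$

and let $\ell$ be the least integer such that $\ell\ge\ell_0$ and $W^6\rho^\ell\le n^{-2k}$. Then $p\le14n^{-2k}$, and both $\log W$ and $\ell$ are at most $K\lambda_n$. Hence

$$\log\#\mathcal F^*\le Kk\lambda_n,\qquad P|f-\pi f|\le\frac1n,\qquad E\sup_fP_n|f-\pi f|\le\frac{Kk\lambda_n}n. \tag{5.6}$$

If $|g|\le1$ and $Pg^2\le\sigma\le1$, then the quantity $v^2$ in (F5) satisfies

$$v^2\le\sigma+2\sum_{t\ge1}\min(\sigma,4\rho^t)\le K\sigma\log(e/\sigma). \tag{5.7}$$

For $N$ such functions, a union bound in (F5) followed by integration gives

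$$E\max_g|(P_n-P)g|\le K\Big\{\frac{\sigma\log(e/\sigma)\log(2N)}n\Big\}^{1/2}+\frac{K\log(2N)\log^2n}n. \tag{5.8}$$

By (F3) there are maps $\pi_j:\mathcal F\to\mathcal F$, $j\ge0$, not depending on $n$, such that $P|f-\pi_jf|\le2^{-j}$ and $\pi_j$ takes at most $e^{Kk(j+1)}$ values. Set $J=\lceil\log_2n\rceil$. For $i\le J$,

$$f-\pi_if=\sum_{j=i}^{J-1}(\pi_{j+1}f-\pi_jf)+(\pi f-\pi_Jf)+(f-\pi f).$$

Apply (5.8) to the $j$th term of the sum, with $\sigma=\min(1,2^{1-j})$ and $\log(2N)\le Kk(j+1)$. Apply it to $\pi f-\pi_Jf$ with $\sigma=2/n$ and $\log(2N)\le Kk\lambda_n$. Use (5.6) for the last term. Since $kn^{-1}\log^4n\le\epsilon_n\log n$, the result is

$$E\sup_f|(P_n-P)(f-\pi_if)|\le K(i+1)2^{-i/2}(k/n)^{1/2}+K\epsilon_n\log n. \tag{5.9}$$

The stated inequality follows by taking $i=0$ and applying (5.8) to the range of $\pi_0$.

The finite dimensional distributions of $n^{1/2}(P_n-P)$ have centered normal limits, possibly degenerate, by the central limit theorem for bounded stationary sequences with summable mixing coefficients (Ibragimov, 1962). By (5.9),

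$$\lim_{i\to\infty}\limsup_{n\to\infty}E\sup_f\big|n^{1/2}(P_n-P)(f-\pi_if)\big|=0 .$$

Each $\pi_i$ has finite range. These two facts give weak convergence to a tight Gaussian limit (van der Vaart and Wellner, 1996, Theorems 1.5.4 and 1.5.6).

**Proof of Theorem 3.** Let $P$ now also denote the distribution of $(X_0,Y_0)$. Let $P'$ and $P''$ be the empirical distributions for the times $1,\ldots,\nu$ and $\nu+1,\ldots,n+1$. Both periods have length between $n/3$ and $n$, so (5.6) and (5.8) hold with $P'$ or $P''$ in place of $P_n$. Write $\hat f=\hat\theta^{(0)}$ and $L_f(x,y)=L(y,f(x))$.

By stationarity, $(\hat\theta^{(s)},X_{n+1},Y_{n+1})$ has the same distribution as $(\hat f,X_{n+1-s},Y_{n+1-s})$. Convexity of the loss therefore gives

$$EL\big(Y_{n+1},\hat\theta_n(X_{n+1})\big)\le EP''L_{\hat f}. \tag{5.10}$$

By the definition of $\hat f$,

$$P''L_{\hat f}\le\inf_fPL_f+n^{-1}+2\sup_f|(P'-P)L_f|+\sup_f|(P''-P)L_f| .$$

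Since $|L_f-L_{f'}|\le\min(1,2|f-f'|)$, the argument for Theorem 2 applies to the functions $L_f$, with approximations $L_{\pi_jf}$ and $L_{\pi f}$. It bounds the expectations of both suprema and proves the first assertion.

Now suppose that Assumption 3 holds. Set $g_f=L_f-L_\theta$ and $d_f=(f-\theta)^2$. For squared error, $Pg_f=Pd_f$. For absolute error, the conditional expectation of $g_f$ given $X_0=x$ is at least

$$2\kappa\int_0^{|f(x)-\theta(x)|}\min(u,\kappa)\,du\ge\kappa^2d_f(x).$$

In both cases $Pd_f\le KPg_f$. So each function $g$ of the form $g_f$ or $d_f$ satisfies $|g|\le1$ and $Pg^2\le KPg$.

For such a $g$, (5.7) gives $v^2\le K(Pg+n^{-1})\log n$. Let $\tilde P$ be $P'$ or $P''$. By (F5),

$$\Pr\big(|(\tilde P-P)g|\ge\tfrac12Pg+u\big)\le K\exp\big(-nu/(K\log^2n)\big)\qquad\text{for }u\ge1/n .$$

Take a union bound over $f\in\mathcal F^*$ and integrate. Replacing $f$ by $\pi f$ changes $g_f$ and $d_f$ by at most $2|f-\pi f|$, so (5.6) extends the bound to all of $\mathcal F$:

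$$E\sup_f\big\{|(\tilde P-P)g_f|-\tfrac12Pg_f\big\}\le K\epsilon_n,\qquad E\sup_f\big\{|(\tilde P-P)d_f|-\tfrac12Pd_f\big\}\le K\epsilon_n .$$

Since $P'g_{\hat f}\le1/n$, the first inequality gives $EPg_{\hat f}\le K\epsilon_n$, and hence $EPd_{\hat f}\le K\epsilon_n$. The second then gives $EP''d_{\hat f}\le K\epsilon_n$. By stationarity and convexity, as in (5.10),

$$E\int(\hat\theta_n-\theta)^2dP\le EPd_{\hat f},\qquad E\big[\hat\theta_n(X_{n+1})-\theta(X_{n+1})\big]^2\le EP''d_{\hat f} .$$

This completes the proof of Theorem 3.

**Proof of Theorem 4.** Let $J_t$ be independent with $\Pr(J_t=j)=2^{-j}$, $j\ge1$. Choose integers $2\le n_0<n_1<\cdots$ with two properties. First, $r_n\le2^{-j-2}$ for $n>n_{j-1}$. Second, with probability at least $1-2^{-j}$,

$$\#\{1\le t\le n:J_t=j\}\ge2^{-j-1}n\qquad\text{for all }n>n_{j-1}. \tag{5.11}$$

The strong law of large numbers makes this possible.

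Choose $\eta'\in(0,\frac14)$ so that $(1-\eta')^k\ge1-\eta$ and $(1+\eta')^k\le1+\eta$. Let $m_j$ be the integer that Lemma A of the Appendix provides for words of length $n_j$. Apply that lemma with tolerance

$$\eta_j=2^{-j}\min(\eta',a_1,\ldots,a_{m_j})$$

to obtain a series $U^{(j)}$ and a set of words $\mathcal W_j$. Take these series independent of each other and of the $J_t$.

Partition $[0,1)$ into intervals $I_{j,x}$ of length $2^{-j}\Pr(U_0^{(j)}=x)$. Using a new independent uniform variable at each time, place $X_t$ uniformly in the interval indexed by $j=J_t$ and $x=U_t^{(j)}$. Then $X_t$ is stationary and uniformly distributed.

By (F4) and Lemma A(a), $\alpha(\ell)\le\sum_{j:\,m_j>\ell}\eta_j\le a_\ell$. On each product of $k$ intervals, $h_{\mathbf t}$ is a product of at most $k$ ratios of the kind in Lemma A(b). Thus (3.1) holds.

Let the class consist of the sets $C_{j,w}=\bigcup_{x\in w}I_{j,x}$, $w\in\mathcal W_j$, $j\ge1$. If it shattered $k+2$ points, these would lie in distinct intervals with the same $j$. Any $k+1$ of the corresponding letters would then lie in a word omitting the remaining letter, contrary to Lemma A(d). So the dimension is at most $k+1$.

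By the Borel–Cantelli lemma, almost surely for all large $j$, (5.11) holds and $w=(U_1^{(j)},\ldots,U_{n_j}^{(j)})$ belongs to $\mathcal W_j$. For such $j$ and for $n_{j-1}<n\le n_j$,

$$P_n(C_{j,w})-P(C_{j,w})\ge2^{-j-1}-2^{-j}\eta_j\ge2^{-j-2}\ge r_n .$$

This proves Theorem 4.

**Proof of Theorem 5.** It suffices to construct a finite class on a finite set for each $n$. These classes can then be placed on disjoint sets and combined. The dimension arguments below still apply, since they use only nonempty patterns on points lying in one member of the class.

Apply Lemma A with words of length $n+1$ and tolerance $\min(\eta,a_1,\ldots,a_m)$. Every one-to-one function of the resulting series $U_t$ satisfies (3.1).

(i) For $\omega\in\{0,1\}^{\mathcal W}$ and a letter $x$, set

$$\phi_\omega(x)=\big(x,(\omega_w)_{w\not\ni x}\big),\qquad y_\omega(x)=\sum_{w\text{ ending with }x}\omega_w\pmod2 .$$

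Let $C_\omega=\{\phi_\omega(x):y_\omega(x)=1\}$, and let $\mathcal F$ consist of the indicators of these sets. To $\omega$ corresponds the series $X_t=\phi_\omega(U_t)$, $Y_t=1_{C_\omega}(X_t)=y_\omega(U_t)$.

Choose $\omega$ uniformly at random, independently of the $U_t$. Suppose that $(U_1,\ldots,U_{n+1})$ is a word $w$, which has probability at least $1-\eta$. Changing the single bit $\omega_w$ leaves $X_1,\ldots,X_{n+1}$ and $Y_1,\ldots,Y_n$ unchanged and changes $Y_{n+1}$. Hence the average over $\omega$ of $E|\hat Y-Y_{n+1}|$ is at least $(1-\eta)/2$, and some $\omega$ gives the required bound.

Suppose now that $k+2$ points are shattered. They form a set $\phi_\omega(A)\subset C_\omega$ for some $\omega$ and some set $A$ of $k+2$ letters. For each $a\in A$ there is an $\omega^a\ne\omega$ such that

$$C_{\omega^a}\cap\phi_\omega(A)=\phi_\omega(A\setminus\{a\}). \tag{5.12}$$

Thus $\phi_{\omega^a}=\phi_\omega$ on $A\setminus\{a\}$, so every word at which $\omega^a$ differs from $\omega$ contains $A\setminus\{a\}$. In particular Lemma A(d) applies to $A$. For the letter $a$ that it provides, all these words contain $a$ and none ends with $a$. Hence $\phi_{\omega^a}(a)=\phi_\omega(a)$ and $y_{\omega^a}(a)=y_\omega(a)=1$, contradicting (5.12).

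(ii) Index the bits instead by pairs $(w,v)$, where $w$ is a word and $v$ is a letter outside $w$. Let $\phi_\omega(x)$ consist of $x$ and the bits $\omega_{w,v}$ with $x\notin w\cup\{v\}$. Set $y_\omega(x)=\sum_{w\not\ni x}\omega_{w,x}\pmod 2$, and define $C_\omega$ and the series as before.

Let $U'$ be an independent copy of $U_0$. With probability at least $1-2\eta$, $(U_1,\ldots,U_{n+1})$ is a word $w$ and $U'\notin w$. Changing $\omega_{w,U'}$ then leaves the data and $\phi_\omega(U')$ unchanged and changes $y_\omega(U')$. Averaging over $\omega$ gives the bound $\frac12-\eta$.

Suppose that $\phi_\omega(A)\subset C_\omega$ is shattered and $\#A=3k+4$. Choose $\omega^a$ as in (5.12). Every pair $(w,v)$ at which $\omega^a$ differs from $\omega$ satisfies $w\cup\{v\}\supset A\setminus\{a\}$. One such pair $(w_a,v_a)$ has $a\notin w_a$, since otherwise neither $\phi_\omega(a)$ nor $y_\omega(a)$ would change.

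Join $a$ to $v_a$ whenever $v_a\in A\setminus\{a\}$. No subgraph of this graph has more edges than vertices, so the graph is 3-colorable. It therefore has an independent set $A'$ of size $k+2$. Then $w_a\cap A'=A'\setminus\{a\}$ for every $a\in A'$, contrary to Lemma A(d). This completes the proof of Theorem 5.

## APPENDIX

The series used in Theorems 4 and 5 is an autoregression over a finite field, observed through a randomly chosen function. In set notation, a word is identified with its set of letters.

**Lemma A.** *Given $k\ge1$ and $n\ge2$, there is an integer $m$ with the following property. For every tolerance $\eta\in(0,1)$ there are a stationary series $U_t$ with values in a finite alphabet and a set $\mathcal W$ of words, each a sequence of $n$ distinct letters, such that:*

*(a) $\alpha(1)\le\eta$ and $\alpha(m)=0$;*

*(b) at any $k$ or fewer distinct times, the ratio of each joint probability to the product of the marginal probabilities lies in $[1-\eta,1+\eta]$;*

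*(c) $\Pr\big((U_1,\ldots,U_n)\in\mathcal W\big)\ge1-\eta$, and $\Pr(U_0\in w)\le\eta$ for every $w\in\mathcal W$;*

*(d) if $A$ is a set of $k+2$ letters, any $k+1$ of which lie in a common word, then there is an $a\in A$ such that every word containing $A\setminus\{a\}$ contains $a$ and does not end with $a$.*

**Proof.** Set $p=3n(k+2)$ and $m=kp+1$. Let $q>m$ be a prime, and set $N=q^p$ and $G=\mathbf F_q^m$, so that $\#G=qN^k$. All limits are as $q\to\infty$ with $k$ and $n$ fixed.

Number the coordinates $0,\ldots,m-1$, and define

$$S(z_0,\ldots,z_{m-1})=(0,z_0,\ldots,z_{m-2}),\qquad v(b,u)=(b,u,u^2,\ldots,u^{m-1}).$$

Let the inputs $b_t,u_t$ be independent and uniform on $\mathbf F_q$, and set

$$Z_t=\sum_{l=0}^{m-1}S^lv(b_{t-l},u_{t-l})=SZ_{t-1}+v(b_t,u_t).$$

We take $U_t=\Phi(Z_t)$ for a fixed function $\Phi:G\to\{1,\ldots,N\}$. It will be shown that a uniformly random $\Phi$ is suitable with probability tending to one.

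*Proof of (a).* Since $Z_t$ depends on $m$ consecutive pairs of inputs, $\alpha(m)=0$. Let $R$ be the transition operator of the Markov chain $Z_t$, and let $\chi_a(z)=\exp(2\pi i\,a\cdot z/q)$ for $a\in G$. Then

$$R\chi_a=c_a\,\chi_{(a_1,\ldots,a_{m-1},0)},\qquad c_a=E\chi_a(v(b_0,u_0)).$$

If $a_0\ne0$, then $c_a=0$. If $a_0=0$ and $a\ne0$, then $|c_a|\le mq^{-1/2}$ by Weil's bound. That bound states that $|\sum_u\exp(2\pi if(u)/q)|\le(r-1)q^{1/2}$ for a polynomial $f$ of degree $r$, $1\le r<q$ (Lidl and Niederreiter, 1997, Theorem 5.38).

The map $a\mapsto(a_1,\ldots,a_{m-1},0)$ is one-to-one on $\{a_0=0\}$. Hence $R$ maps the functions with sum zero into themselves, has norm at most $mq^{-1/2}$ there, and its $m$th power vanishes there. It follows that $Z_t$ is uniform on $G$ and, by the Markov property, that $\alpha(1)\le mq^{-1/2}$. This proves (a) for every $\Phi$ when $q$ is large. It also follows that

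$$\Pr(Z_s=Z_t)=q^{-m}\,\mathrm{tr}\,R^{t-s}=q^{-m}\qquad\text{for }s<t. \tag{A.1}$$

*Proof of (b).* Adding to $(b_t)$ an independent, uniformly chosen sequence of period $m$ does not change its distribution. Therefore $(Z_t)$ has the same distribution as $(Z_t+\sigma^ty)$, where $y$ is independent and uniform on $G$ and $\sigma$ is the cyclic shift of coordinates.

Fix times $t_1<\cdots<t_k$, points $z_1,\ldots,z_k\in G$ and letters $x_1,\ldots,x_k$. Let $D$ be the set of $y$ for which the $k$ points $z_i+\sigma^{t_i}y$ are distinct. Let $\Lambda$ be the number of $y\in D$ such that $\Phi(z_i+\sigma^{t_i}y)=x_i$ for all $i$.

For random $\Phi$, $\Lambda$ is a sum of indicators with mean $N^{-k}$ each. Every $y$ shares one of its $k$ points with fewer than $k^2$ other values of $y$. So $D$ splits into $k^2$ parts, within each of which the indicators are independent. The sum over a part has mean at most $q$. By Bernstein's inequality,

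$$\Pr\big(|\Lambda-N^{-k}\#D|>k^2q^{2/3}\big)\le2k^2\exp(-q^{1/3}/3).$$

The times matter only modulo $m$, so the number of choices of times, points and letters is polynomial in $q$. With probability tending to one, $|\Lambda-N^{-k}\#D|\le k^2q^{2/3}$ for all of them. For such a $\Phi$, divide by $\#G$, put $z_i=Z_{t_i}$, and take expectations. By (A.1), coincidences among the $k$ points have probability $O(q^{-1}N^{-k})$. Hence, uniformly in the times and letters,

$$\Pr(U_{t_1}=x_1,\ldots,U_{t_k}=x_k)=N^{-k}\big(1+O(q^{-1/3})\big). \tag{A.2}$$

Summing over some of the letters gives the corresponding statement for fewer times, and (b) follows.

*Regular paths.* Make $G$ a directed graph with edges $z\to Sz+v(b,u)$. Every vertex has $q^2$ outgoing and $q^2$ incoming edges. A *path* means a directed walk with $n$ vertices. Thus $(Z_1,\ldots,Z_n)$ is uniformly distributed over the $q^{m+2(n-1)}$ paths.

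Call a path $(z_1,\ldots,z_n)$ *regular* if, for all $i<j$, the only walk of at most $2n$ steps from $z_i$ to $z_j$ is $(z_i,\ldots,z_j)$, and no walk of at most $2n$ steps leads from $z_j$ to $z_i$. Walks of zero steps are included, so a regular path has distinct vertices. We show that the proportion of regular paths tends to one.

Fix $i<j$ and set $r=j-i$. Suppose that a walk of $r'\le2n$ steps, with $r'\ne r$, leads from $Z_i$ to $Z_j$. Then $(S^r-S^{r'})Z_i$ lies in a fixed set of at most $q^{6n}$ points. If a walk of $r'\le2n$ steps leads from $Z_j$ to $Z_i$, the same is true of $(I-S^{r+r'})Z_i$. Both matrices have rank at least $m-n$, and $Z_i$ is uniform. These events therefore have probability $O(q^{7n-m})=o(1)$.

It remains to consider walks of exactly $r$ steps from $Z_i$ to $Z_j$. Write $(b_l,u_l)$, $0\le l<r$, for the inputs along the given segment, numbered backward from its end. Write $(b_l',u_l')$ for those along any such walk. With probability tending to one, the $u_l$ are distinct, nonzero and of multiplicative order greater than $n$. Equality of the endpoints gives

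$$\sum_lu_l^{\,c-l}=\sum_l(u_l')^{c-l}\qquad\text{for }n\le c<m .$$

Fewer than $2n$ distinct nonzero values occur among the $u_l$ and $u_l'$, and $m-n\ge2n$. Since Vandermonde matrices are nonsingular, every $x\ne0$ satisfies

$$\sum_{l:\,u_l=x}x^{-l}=\sum_{l:\,u_l'=x}x^{-l}.$$

Each of the $r$ distinct values $u_l$ must therefore occur among the $r$ values $u_l'$, and so occurs exactly once. The condition on multiplicative orders then forces $u_l'=u_l$. The first $r$ coordinates of the endpoints now give $b_l'=b_l$. So the walk is the given segment.

*Accidental configurations.* A *configuration* consists of paths $\gamma_1,\ldots,\gamma_{k+2}$, not necessarily distinct, and vertices $z_{ij}\in\gamma_i$, $i\ne j$, such that $\Phi(z_{ij})=x_j$ for some distinct letters $x_1,\ldots,x_{k+2}$. Let $n_j$ be the number of distinct vertices among the $z_{ij}$, $i\ne j$, and set $e=\sum_j(n_j-1)$. Call the configuration *accidental* if $e\ge1$.

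A fixed choice of paths and vertices is a configuration with probability at most $N^{-e}$. Indeed, the probability is zero unless vertices with different indices $j$ are distinct, and in that case $e$ independent equalities between values of $\Phi$ are required.

Join $i$ and $i'$ if $\gamma_i$ and $\gamma_{i'}$ share a vertex. Suppose that this graph has $c$ components, of which $s$ are single points. Then $n_j\ge c-1$ if $j$ is isolated and $n_j\ge c$ otherwise, so

$$e\ge(k+2)(c-1)-s .$$

If $c\ge2$, then $s\le2c-3$; for $c=2$ this uses $k+2\ge3$. Hence $e\ge k(c-1)+1$. For an accidental configuration, the last inequality also holds when $c=1$.

At most $n^2q^{2n}$ paths meet a given path. Choosing the paths along a spanning forest shows that there are $O(q^{mc+2n(k+2)})$ choices of paths and vertices with $c$ components. Since $q^m=qN^k$ and $p>(2n+1)(k+2)$, the expected number of accidental configurations is

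$$O\big(N^{k-1}q^{(2n+1)(k+2)}\big)=o(N^k). \tag{A.3}$$

*Proof of (c).* Call a path *good* if it is regular, $\Phi$ is one-to-one on it, and it belongs to no accidental configuration. There are more than $N^k$ paths, and $\Phi$ fails to be one-to-one on a given regular path with probability at most $n^2/N$. By (A.3), the expected proportion of good paths tends to one.

Fix a large $q$ and a $\Phi$ for which (A.2) holds and this proportion is at least $1-\eta$. Let $\mathcal W$ consist of the images under $\Phi$ of the good paths. This gives the first part of (c). By (A.2), $\Pr(U_0\in w)\le2n/N\le\eta$, which is the second part.

*Proof of (d).* Write $A=\{x_1,\ldots,x_{k+2}\}$. For each $i$, choose a good path $\gamma_i$ whose word contains $A\setminus\{x_i\}$. The resulting configuration is not accidental. So there are distinct vertices $z_j$ with $\Phi(z_j)=x_j$ such that $z_j\in\gamma_i$ whenever $i\ne j$.

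Any two of $z_1,z_2,z_3$ lie on a common path, so one of the two can be reached from the other in fewer than $n$ steps. Every orientation of a triangle contains a directed path through its three vertices. After renumbering, there is therefore a walk of at most $2n$ steps from $z_1$ through $z_2$ to $z_3$.

Let $\gamma$ be any good path whose word contains $A\setminus\{x_2\}$. Replacing $\gamma_2$ by $\gamma$ gives another configuration that is not accidental. In it, $x_1$ is still represented by $z_1\in\gamma_3$ and $x_3$ by $z_3\in\gamma_1$. Hence $\gamma$ contains $z_1$ and $z_3$. By regularity, the walk just found is a segment of $\gamma$. The word of $\gamma$ thus contains $x_2$ strictly between $x_1$ and $x_3$. This proves (d) with $a=x_2$ and completes the proof of the lemma.

## REFERENCES

ADAMS, T. M. and NOBEL, A. B. (2010) Uniform convergence of Vapnik–Chervonenkis classes under ergodic sampling. *Ann. Probab.* **38**, 1345–1367.

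ANDREWS, D. W. K. and POLLARD, D. (1994) An introduction to functional central limit theorems for dependent stochastic processes. *Internat. Statist. Rev.* **62**, 119–132.

ARCONES, M. A. and YU, B. (1994) Central limit theorems for empirical and U-processes of stationary mixing sequences. *J. Theoret. Probab.* **7**, 47–71.

BLUMER, A., EHRENFEUCHT, A., HAUSSLER, D. and WARMUTH, M. K. (1989) Learnability and the Vapnik–Chervonenkis dimension. *J. Assoc. Comput. Mach.* **36**, 929–965.

BRADLEY, R. C. (2005) Basic properties of strong mixing conditions. A survey and some open questions. *Probab. Surveys* **2**, 107–144.

DANIELY, A. and SHALEV-SHWARTZ, S. (2014) Optimal learners for multiclass problems. *Proc. 27th Conference on Learning Theory*, 287–316.

DEB, N. and MUKHERJEE, D. (2024) Trade-off between dependence and complexity for nonparametric learning: an empirical process approach. arXiv:2401.08978.

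DEDECKER, J., KROLL, M., MERLEVÈDE, F. and WENDLER, M. (2026) The empirical process of strongly mixing data. arXiv:2612.26461.

HALL, P. and HEYDE, C. C. (1980) *Martingale Limit Theory and Its Application.* Academic Press, New York.

HANNEKE, S. (2012) Activized learning: transforming passive to active with improved label complexity. *J. Mach. Learn. Res.* **13**, 1469–1587.

HAUSSLER, D. (1995) Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A* **69**, 217–232.

IBRAGIMOV, I. A. (1962) Some limit theorems for stationary processes. *Theory Probab. Appl.* **7**, 349–382.

LIDL, R. and NIEDERREITER, H. (1997) *Finite Fields*, 2nd ed. Cambridge University Press.

MEIR, R. (2000) Nonparametric time series prediction through adaptive model selection. *Machine Learning* **39**, 5–34.

MERLEVÈDE, F., PELIGRAD, M. and RIO, E. (2009) Bernstein inequality and moderate deviations under strong mixing conditions. In *High Dimensional Probability V*, IMS Collections **5**, 273–292.

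PAJOR, A. (1985) *Sous-espaces $\ell_1^n$ des espaces de Banach.* Hermann, Paris.

RIO, E. (2017) *Asymptotic Theory of Weakly Dependent Random Processes.* Springer, Berlin.

ROBINSON, P. M. (1983) Nonparametric estimators for time series. *J. Time Series Anal.* **4**, 185–207.

SAUER, N. (1972) On the density of families of sets. *J. Combin. Theory A* **13**, 145–147.

STEINWART, I. and CHRISTMANN, A. (2009) Fast learning from non-i.i.d. observations. *Advances in Neural Information Processing Systems* **22**.

TRUONG, Y. K. and STONE, C. J. (1987) Asymptotic properties of nonparametric time series prediction. Institute of Statistics Mimeo Series No. 1830, University of North Carolina.

TRUONG, Y. K. and STONE, C. J. (1992) Nonparametric function estimation involving time series. *Ann. Statist.* **20**, 77–97.

VAN DER VAART, A. W. and WELLNER, J. A. (1996) *Weak Convergence and Empirical Processes.* Springer, New York.

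VAN HANDEL, R. (2013) The universal Glivenko–Cantelli property. *Probab. Theory Related Fields* **155**, 911–934.

VAPNIK, V. N. and CHERVONENKIS, A. YA. (1971) On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* **16**, 264–280.

YU, B. (1994) Rates of convergence for empirical processes of stationary mixing sequences. *Ann. Probab.* **22**, 94–116.
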